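# A Short Proof of the Convergence Bound for the Deep Multivariate Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Multivariate Probit Model (DMVP) of Chen, Xue and Gomes estimates a joint likelihood by averaging products of one-dimensional normal CDFs. Their main theorem bounds the relative error of this estimate by a chain of three inequalities, and its proof rests on a computation with a normal density in twice the dimension of the model. We replace that computation by one scalar Cauchy–Schwarz inequality and the independence of the sum and the difference of two normal vectors. The new proof gives all three inequalities with the original constants, and it applies directly to residual covariance matrices of any rank. It also carries over to other link functions, such as the logistic link.

## 1. Introduction

Many prediction problems ask for several correlated binary outcomes at once, such as the species present at a site or the tags attached to an image. The multivariate probit model (Ashford & Sowden, 1970) describes these outcomes as the signs of a latent normal vector. Its likelihood is the probability of an orthant, which in high dimension is usually estimated by sampling.

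Classic methods use Markov chains (Chib & Greenberg, 1998) or draw the coordinates one after another from truncated normal distributions (Genz, 1992). In DMVP, Chen et al. (2018) instead sample only the correlated part of the latent vector and integrate the independent part exactly, which suits parallel hardware. Their Theorem 1 bounds the number of samples needed for a given relative error.

The substance of that theorem is a bound on the second moment of one sample. For $l$ outcomes, Chen et al. write this moment as a $2l$-dimensional normal integral. They compute the determinant of its block covariance matrix, diagonalize the residual covariance, and invert the block matrix in the resulting basis. They then bound the cross terms in the exponent and identify what remains as another normal integral. We know of no other published proof.

We give **a proof of the full theorem that needs none of these five steps.** Specifically: **(1)** We obtain the second-moment bound by taking the expectation of the scalar inequality $e^{-b^2}\Phi(a)^2\le\Phi(a+b)\Phi(a-b)$, multiplied over the coordinates. **(2)** We never use a density for the residual distribution, so the low-rank case needs no limiting argument. **(3)** We show that the same argument works for link functions other than $\Phi$, where the second moment is no longer a normal orthant probability.

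**Preview of results:** Theorem 1 is the theorem of Chen et al. Lemma 1 verifies the properties of the function $g$ that they state with it, and Theorem 2 is the extension to other links. The Appendix proves all three from elementary facts.

## 2. Preliminaries

### 2.1. Notations

We write $\phi(a)$ and $\Phi(a)$ for the standard normal density and CDF on $\mathbb R$, and $\Phi(\,\cdot\,;m,C)$ for the CDF of $N(m,C)$. The determinant is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\preccurlyeq$ is the coordinatewise order. For a vector $u$ of any length, let

$$F(u)=\prod_j\Phi(u_j).$$

Covariance matrices are positive semidefinite and may be singular.

### 2.2. Deep Multivariate Probit Model

Given features $x$, a neural network outputs a mean $\theta(x)\in\mathbb R^l$. The label $y\in\{0,1\}^l$ records which coordinates of a latent vector with law $N(\theta(x),\Sigma_r+I)$ are positive, where $\Sigma_r$ is the rescaled residual covariance. With $D=\operatorname{diag}(2y-1)$, $\mu=D\theta(x)$ and $\Sigma=D\Sigma_rD$, the likelihood is

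$$p=\Pr(y\mid x)=\Phi(0;-\mu,\Sigma+I)>0. \tag{1}$$

## 3. Convergence of the DMVP Sampling Process

### 3.1. The Sampling Process

Let $u\sim N(m,C)$ and $z\sim N(0,I)$ be independent vectors of the same length. Then $F(u)=\Pr(z\preccurlyeq u\mid u)$ and $z-u\sim N(-m,C+I)$, so

$$E[F(u)]=\Phi(0;-m,C+I). \tag{2}$$

This identity is the basis of DMVP, which draws $w^{(1)},\dots,w^{(M)}$ independently from $N(\mu,\Sigma)$ and estimates $p$ by

$$\hat p_M=\frac1M\sum_{k=1}^M F(w^{(k)}). \tag{3}$$

**Main idea:** The second moment $E[F(w)F(w)]$ does not factor, because both factors see the same sample $w$. We push the two copies apart, to $w+v$ and $w-v$, using fresh noise $v\sim N(0,\Sigma)$. The two new points are independent, so the expectation now factors. The push leaves at least a fraction $e^{-\|v\|^2}$ of the product, and the mean of this fraction is $|2\Sigma+I|^{-1/2}$.

### 3.2. Theoretical Analysis of the Convergence Behavior

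**Theorem 1** (Chen et al., 2018) *Let $\mu\in\mathbb R^l$, let $\Sigma\in\mathbb R^{l\times l}$ be positive semidefinite, and let $p$ and $\hat p_M$ be as in equations (1) and (3). For every $M\ge1$ and $\epsilon>0$,*

$$\Pr\big[\,|\hat p_M-p|\ge\epsilon p\,\big]\le\frac{\Phi\left(0;\begin{bmatrix}-\mu\\-\mu\end{bmatrix},\begin{bmatrix}\Sigma+I&\Sigma\\\Sigma&\Sigma+I\end{bmatrix}\right)\Big/\Phi^2(0;-\mu,\Sigma+I)-1}{M\epsilon^2} \tag{4}$$

$$\le\frac{\left(\dfrac{\Phi(0;-\mu,2\Sigma+I)}{\Phi(0;-\mu,\Sigma+I)}\right)^2|2\Sigma+I|^{1/2}-1}{M\epsilon^2} \tag{5}$$

$$\le\frac{\left(\prod_{j=1}^l g(\mu_j)^2\right)|2\Sigma+I|^{1/2}-1}{M\epsilon^2}, \tag{6}$$

*where $g(m)=\max_{t\in\mathbb R}\dfrac{\Phi(\sqrt2\,t+m)}{\Phi(t+m)}$.*

Inequalities (4)–(6) are (9)–(11) of Chen et al. The simplification lies in (5). The short arguments for (4) and (6) are theirs, and we only rewrite them as expectations. Chen et al. also state, without proof, that $g$ decreases to 1. We prove this in Lemma 1 of the Appendix.

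Our proof of (5) uses the normal link only through a lower bound on the curvature of $\log\Phi$. It therefore gives the following as well.

**Theorem 2** *Let $H:\mathbb R\to(0,1]$ be nondecreasing, and suppose that $\log H(a)+\kappa a^2/2$ is convex for some $\kappa\ge0$. Define $\hat p_M^H$ by equation (3) with $H$ in place of $\Phi$, and let $p^H$ be its mean. Then*

$$\Pr\big[\,|\hat p^H_M-p^H|\ge\epsilon p^H\,\big]\le\frac{\left(\prod_{j=1}^l g_H(\mu_j)^2\right)|2\kappa\Sigma+I|^{1/2}-1}{M\epsilon^2}, \tag{7}$$

*where $g_H(m)=\sup_t H(\sqrt2\,t+m)/H(t+m)\le1/H(m)$.*

For example, the logistic link $H(a)=1/(1+e^{-a})$ has $(\log H)''=-H(1-H)\ge-1/4$. Its determinant factor is therefore $|\Sigma/2+I|^{1/2}$. This covers the simulated likelihood of a mixed-logit model (McFadden & Train, 2000) with binary responses and normal random effects.

## 4. Other Related Work

Sampling one part of a normal error and integrating the rest exactly is an established technique for probit models in econometrics (Stern, 1992; Train, 1996). The error bound considered here is due to Chen et al. (2018).

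Both ingredients of our proof are classical. The scalar inequality says that $\Phi/\phi$, the reflected Mills ratio, is log-convex. Equivalently, $(\log\Phi)''\ge-1$. This goes back to Birnbaum (1942), who also used Cauchy–Schwarz, and to Sampford (1953). The same curvature bound holds for any nonnegative function smoothed by a standard normal kernel, and such bounds are used, for instance, by Eldan & Lee (2018). Passing to the sum and difference of two independent normal vectors is a standard device for Gaussian inequalities (Lieb, 1990; Carlen, 1991).

The closest general result we know is that of Dafnis & Paouris (2016). At exponent 2, it states that $E[f(X)^2]\le(E[f(\sqrt2X)])^2$ for a centered normal vector $X$ and a log-convex function $f$, with the reverse inequality for log-concave $f$. Our $F$ is log-convex only after division by a normal density. One could absorb that density into the measure and deduce (5) from their theorem, but this needs both their theorem and a change of measure. We use neither. Our contribution is the observation that the two classical ingredients above give (5) directly.

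## 5. Conclusion

We have reproved the convergence theorem for DMVP, with its original constants, from a one-dimensional inequality. The proof also explains the two terms that appear in (5). The doubled covariance $2\Sigma$ is that of $w\pm v$, and the determinant is the average cost of moving the two copies of $w$ apart.

## 6. Appendix

Throughout, $w\sim N(\mu,\Sigma)$ and $v\sim N(0,\Sigma)$ are independent.

**Proof of Theorem 1.** Apply equation (2) to the vectors $w$, $(w,w)$ and $\mu+\sqrt2\,v$. It shows that $p=E[F(w)]$, that the $2l$-dimensional CDF in (4) equals $E[F(w)^2]$, and that

$$q:=\Phi(0;-\mu,2\Sigma+I)=E[F(\mu+\sqrt2\,v)].$$

*Inequality (4).* The estimate $\hat p_M$ has mean $p$ and variance $(E[F(w)^2]-p^2)/M$, so (4) is Chebyshev's inequality.

*Inequality (5).* For real $a$ and $b$, the identity $\phi(s+b)\phi(s-b)=e^{-b^2}\phi(s)^2$ and Cauchy–Schwarz give

$$e^{-b^2}\Phi(a)^2=\left(\int_{-\infty}^a\sqrt{\phi(s+b)\,\phi(s-b)}\,\mathrm ds\right)^2\le\Phi(a+b)\,\Phi(a-b). \tag{8}$$

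The vectors $w+v$ and $w-v$ are jointly normal with cross-covariance $\Sigma-\Sigma=0$. Hence they are independent, and each has the law $N(\mu,2\Sigma)$ of $\mu+\sqrt2\,v$. Put $(a,b)=(w_j,v_j)$ in (8), multiply over $j$, and take expectations:

$$E\big[e^{-\|v\|^2}\big]\,E\big[F(w)^2\big]\le E\big[F(w+v)\,F(w-v)\big]=q^2. \tag{9}$$

Writing $v=\Sigma^{1/2}\xi$, with $\Sigma^{1/2}$ symmetric and $\xi$ standard normal, we have

$$E\big[e^{-\|v\|^2}\big]=(2\pi)^{-l/2}\int_{\mathbb R^l}e^{-\frac12\xi^T(2\Sigma+I)\xi}\,\mathrm d\xi=|2\Sigma+I|^{-1/2}. \tag{10}$$

Thus $E[F(w)^2]\le|2\Sigma+I|^{1/2}q^2$, which is (5).

*Inequality (6).* By the definition of $g$, we have $F(\mu+\sqrt2\,v)\le F(\mu+v)\prod_j g(\mu_j)$. Taking expectations gives $q\le p\prod_j g(\mu_j)$, which is (6). ∎

**Lemma 1** *The maximum defining $g(m)$ is attained, $g$ is strictly decreasing, and $1<g(m)<1/\Phi(m)$. In particular, $g(m)\to1$ as $m\to\infty$.*

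*Proof.* The ratio $R_m(t)=\Phi(\sqrt2\,t+m)/\Phi(t+m)$ is continuous in $t$. It is at most 1 for $t\le0$, lies strictly between 1 and $1/\Phi(m)$ for $t>0$, and tends to 1 as $t\to\infty$. So it attains its maximum at some $t>0$, and the two bounds follow.

Since $\Phi(a)/\phi(a)=\int_0^\infty e^{as-s^2/2}\,\mathrm ds$ is strictly increasing in $a$, its reciprocal $h=(\log\Phi)'$ is strictly decreasing. Hence $\partial_m\log R_m(t)=h(\sqrt2\,t+m)-h(t+m)<0$ for $t>0$. If $m<m'$ and $t>0$ maximizes $R_{m'}$, then $g(m')=R_{m'}(t)<R_m(t)\le g(m)$. ∎

**Proof of Theorem 2.** Let $F_H(u)=\prod_jH(u_j)$. Convexity at the midpoint of $a-b$ and $a+b$ gives

$$e^{-\kappa b^2}H(a)^2\le H(a+b)\,H(a-b).$$

Use this in place of (8) in the derivation of (9), and apply (10) to $\sqrt\kappa\,v$. Together with the definition of $g_H$, this yields

$$|2\kappa\Sigma+I|^{-1/2}\,E\big[F_H(w)^2\big]\le\Big(E\big[F_H(\mu+\sqrt2\,v)\big]\Big)^2\le(p^H)^2\prod_{j=1}^lg_H(\mu_j)^2.$$

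Chebyshev's inequality now gives (7). Finally, since $H$ is nondecreasing and at most 1, the ratio defining $g_H(m)$ is at most 1 for $t\le0$ and at most $1/H(m)$ for $t>0$. ∎
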